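\documentclass[12pt,reqno]{amsart}
\usepackage{amsmath,amssymb}
\theoremstyle{plain}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}[theorem]
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\sinc}{sinc}
\DeclareMathOperator{\artanh}{artanh}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\begin{document}
\title[OPTIMAL WINDOWS IN SAMPLING RESTORATION]{ASYMPTOTICALLY OPTIMAL WINDOWS IN TIME SHIFTED SAMPLING RESTORATION}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The least worst--case error with which any method can restore $f(x)$ from the samples $f(n)$, $|x-n|\le N$, is found asymptotically for the unit ball of the Bernstein class $B^q_\pi$, $1\le q<\infty$. It equals $|\sin\pi x|(\pi^2m_qN)^{-1/q}+o(N^{-1/q})$, where $m_q$ is the mean value of $|\cos|^q$. The Whittaker--Kotel'nikov--Shannon sum with the window $(t^{-1}\artanh t)^{1-2/q}$ attains this value. For $1<q<\infty$ the window is asymptotically unique. In this range plain truncation is therefore asymptotically optimal only for $q=2$, and for $q>2$ no bounded window is. The bandwidths $\pi-c/N$ with fixed $c\ge0$ are also treated, as are the multidimensional classes $B^q_{\boldsymbol\pi,d}$, $1<q<\infty$.
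\end{abstract}

\maketitle

\section{\bf Introduction}

Let $B^q_\sigma$, $1\le q<\infty$, be the Bernstein class of entire functions of exponential type at most $\sigma$ which belong to $L^q(\mathbb R)$. A signal $f\in B^q_\pi$ is the sum of its Whittaker--Kotel'nikov--Shannon (WKS) series
\[ f(x)=\sum_{n\in\mathbb Z}f(n)\sinc(x-n),\qquad \sinc x:=\frac{\sin\pi x}{\pi x}. \]
Only finitely many samples can enter a computation. The time shifted scheme keeps the indices $\mathfrak J_x:=\{n\in\mathbb Z:|x-n|\le N\}$, $N\in\mathbb N$, and returns
\[ Y_N(f;x)=\sum_{n\in\mathfrak J_x}f(n)\sinc(x-n). \]

Olenko and Pog\'any \cite{OP} obtained \emph{universal} bounds for the error of this sum: they hold at every $x$ and use no information on $f$ except $\|f\|_q$. For $q>1$ these bounds are of order $N^{-1/q}$, in any dimension. The same authors had found the sharp bound for $q=2$ in \cite{OP2}. Further estimates without decay assumptions are given in \cite{YSY}.

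These results fix the sum and estimate its error. One may instead fix the samples and ask for the best universal bound that any method can have. This is the \emph{minimal error}
\begin{equation}\label{def}
 e_{q,N}(x;\sigma):=\inf_\Phi\ \sup_{f\in B^q_\sigma,\ \|f\|_q\le1}
 \big|f(x)-\Phi\big((f(n))_{n\in\mathfrak J_x}\big)\big|,
\end{equation}
where $\Phi$ is an arbitrary function of the samples. For $q=2$, $\sigma=\pi$ the sum $Y_N$ is optimal, by orthogonality. The case $q=2$, $\sigma\le\pi$ was studied in \cite{MXZ}, and Huang and Zhang \cite{HZ} recently proved that
\begin{equation}\label{HZ}
 \sup_x e_{2,N}(x;\sigma)\asymp N^{-1/2}\tan^{2N+1/2}(\sigma/4)
\end{equation}
with absolute constants. Windowed WKS sums have a long history \cite{HT,Kn,KPT}, see also \cite{CZ}, but there the window serves to exploit oversampling, $\sigma<\pi$. We know of no work that finds the leading constant in \eqref{def} for $q\ne2$, or that asks whether a window helps in this problem when $\sigma=\pi$.

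The purpose of this paper is to settle both points. Put
\[ m_q:=\int_0^1|\cos\pi t|^q\,{\rm d}t=\frac{\Gamma((q+1)/2)}{\sqrt\pi\,\Gamma(q/2+1)}. \]
We prove that for fixed $1\le q<\infty$, uniformly in $x$,
\begin{equation}\label{main}
 e_{q,N}(x;\pi)=\frac{|\sin\pi x|}{(\pi^2m_qN)^{1/q}}+o(N^{-1/q})\qquad(N\to\infty),
\end{equation}
and that the same formula gives the worst--case error of the sum
\begin{equation}\label{Yw}
 Y^w_N(f;x):=\sum_{n\in\mathfrak J_x}f(n)\sinc(x-n)\,w\Big(\frac{x-n}{N+1}\Big)
\end{equation}
with the window
\begin{equation}\label{wq}
 w_q(t):=\Big(\frac1{2t}\log\frac{1+t}{1-t}\Big)^{1-2/q}.
\end{equation}
For $q<2$ this window tapers to zero at $\pm1$. For $q>2$ it tends to infinity there, so it \emph{amplifies} the most distant samples. Theorems \ref{upper} and \ref{exact} prove these statements together with their extension to $\sigma=\pi-c/N$, where one function of the product $qc$ describes the effect of oversampling for all $q$. For $\sigma=\pi$ and $1<q<\infty$, Theorem \ref{unique} describes all asymptotically optimal linear methods and Theorem \ref{multi} treats several variables.

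Throughout, $p^{-1}+q^{-1}=1$. The letter $A$ denotes positive constants which depend only on $q$ and $c$ and may change from line to line.

\section{\bf Envelope inequality for Bernstein classes}

This section links real signals to the Hardy space $H^q$ of the upper half--plane $\mathbb C_+$. For $c\ge0$ write $H^q_c:=e^{icz}H^q$; the functions of this space have spectrum in $[c,\infty)$. Standard facts on $H^q$ and on outer functions are taken from \cite[Ch.~II]{Ga}. We also use the inequalities of Bernstein and Nikolski\u{\i}, and the Plancherel--P\'olya theorem that $e^{i\sigma z}f\in H^q$ for $f\in B^q_\sigma$ \cite[Lecture 7]{Le}.

\begin{lemma}\label{boas}\cite[\S11.4]{Bo}
If $f\in B^q_\pi$, $1\le q<\infty$, and $\alpha\in\mathbb R$, then
\[ \|f\cos\alpha+\pi^{-1}f'\sin\alpha\|_q\le\|f\|_q. \]
\end{lemma}

Indeed, the function on the left is $\sum_k(-1)^k\sinc^2(k+\alpha/\pi)f(\cdot+k+\alpha/\pi)$, and the moduli of the coefficients add up to $1$.

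\begin{theorem}\label{env}
Let $f\in B^q_\sigma$, $1\le q<\infty$, $0<\sigma\le\pi$, be real on $\mathbb R$, and put
\[ F(z):=e^{i\pi z}\big(f(z)+i\pi^{-1}f'(z)\big). \]
Then $F\in H^q_{\pi-\sigma}$ and
\begin{equation}\label{env1}
 \|F\|_q\le m_q^{-1/q}\|f\|_q,\qquad \|F\|_\infty\le A\|f\|_q.
\end{equation}
If $z=t+iy$, $y\ge0$, and either $t\in\mathbb Z$ or $y\ge1$, then
\begin{equation}\label{env2}
 \Big|\frac{f(z)}{\cos\pi z}-F(z)\Big|\le A(1+y)^{-1-1/q}\|f\|_q.
\end{equation}
\end{theorem}

\begin{proof}
Since $f+if'/\pi\in B^q_\sigma$, we have $F\in H^q_{\pi-\sigma}$. For real $t$ the mean over $\alpha\in[0,\pi]$ of $|f(t)\cos\alpha+\pi^{-1}f'(t)\sin\alpha|^q$ equals $m_q|F(t)|^q$. Integration in $t$ and Lemma \ref{boas} give the first inequality in \eqref{env1}.

Let $\phi:=e^{i\pi z}f\in H^q$. By the inequalities of Nikolski\u{\i} and Bernstein, $|\phi|$ and $|\phi'|$ are at most $A\|f\|_q$ in the closed half--plane. The $H^q$ estimate $|\phi(z)|\le Ay^{-1/q}\|f\|_q$ and Cauchy's inequality improve the second bound to $|\phi'(z)|\le A(1+y)^{-1-1/q}\|f\|_q$. The remaining assertions follow from
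\[ F=2\phi+\frac i\pi\phi',\qquad
 \frac f{\cos\pi z}-F=-\frac{2\phi\,e^{2\pi iz}}{1+e^{2\pi iz}}-\frac i\pi\phi', \]
because $|1+e^{2\pi iz}|\ge1/2$ at the points in question.
\end{proof}

\begin{remark}
The first inequality in \eqref{env1} is classical. The averaging argument goes back to Zygmund \cite{Zy}; for entire functions see \cite{RS}.
\end{remark}

In the opposite direction, a function of $H^q_c$ generates test signals.

\begin{lemma}\label{test}
Let $1\le q<\infty$, $\lambda>1$, and let $G\in H^q_c$ be real and continuous on $(-\lambda,\lambda)$, with $G(0)=1$. There are $f_N\in B^q_{\pi-c/N}$, $N>c$, such that as $N\to\infty$
\begin{itemize}
\item[a)] $N^{-1}\|f_N\|_q^q\to m_q\|G\|_q^q$;
\item[b)] $f_N(t)\to\cos\pi t$ uniformly on bounded intervals;
\item[c)] $\max\{|f_N(a)|:a\in\mathbb Z+\frac12,\ |a|\le N+1\}=O(N^{-k})$ for every $k$.
\end{itemize}
\end{lemma}

\begin{proof}
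Take a real Schwartz function $\rho$ with integral $1$ and spectrum in $[-1,1]$. Set
\[ F_N(t):=\int_{\mathbb R}G\Big(\frac{t-s}N\Big)\rho(s)\,{\rm d}s,\qquad
 f_N(t):=\Re\big(e^{-i\pi t}F_N(t)\big). \]
The spectrum of $F_N\in L^q$ lies in $[c/N,1]$, so $f_N\in B^q_{\pi-c/N}$.

We have $N^{-1}\|f_N\|_q^q=\int|\Re(e^{-i\pi Nt}F_N(Nt))|^q\,{\rm d}t$, and $F_N(N\cdot)\to G$ in $L^q$. The relation $\int|\Re(e^{-i\pi Nt}S(t))|^q\,{\rm d}t\to m_q\|S\|_q^q$ is clear for step functions $S$ and extends to $S=G$ by density. This proves a).

For fixed $\eta>0$, H\"older's inequality bounds the part $|s|\ge\eta N$ of the integral $F_N(t)$ by $N^{1/q}\|G\|_q\|\rho\|_{L^p(|s|\ge\eta N)}=O(N^{-k})$. Together with the continuity of $G$ at $0$ this gives b). For $a$ as in c) we have $|f_N(a)|=|\Im F_N(a)|$. When $N$ is large, $G((a-s)/N)$ is real for $|s|\le(\lambda-1)N/2$, and c) follows from the same bound.
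\end{proof}

\section{\bf On an extremal problem in $H^q$ and the associated windows}

Let $E:=\{t\in\mathbb R:|t|\ge1\}$ and $\Omega:=\mathbb C\setminus E$. For $\gamma\ge0$ define
\begin{equation}\label{Delta}
 \Delta(\gamma):=\min_{h\in B^2_\gamma}\int_E\Big|\frac1t-h(t)\Big|^2{\rm d}t,
\end{equation}
where $B^2_0=\{0\}$. The norms of $L^2(E)$ and $L^2(\mathbb R)$ are equivalent on $B^2_\gamma$ \cite{SP}. Hence there is a unique minimizer $h_\gamma$, and by uniqueness it is real and odd. Clearly $\Delta(\gamma)>0$. Put
\[ W_\gamma(z):=1-zh_\gamma(z),\qquad
 g_\gamma(z):=\frac1{\Delta(\gamma)}\int_E\frac{W_\gamma(t)}{t(t-z)}\,{\rm d}t\quad(z\in\Omega). \]
Both functions are even. On $E$ the symbol $g_\gamma$ means the boundary value from above. We omit $\gamma$ when it is fixed. For $\gamma=0$ everything is elementary:
\begin{equation}\label{zero}
 \Delta(0)=2,\qquad W_0=1,\qquad g_0(z)=\int_1^\infty\frac{{\rm d}t}{t^2-z^2}=\frac1{2z}\log\frac{1+z}{1-z}.
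\end{equation}

\begin{lemma}\label{prop}
Let $\gamma\ge0$.
\begin{itemize}
\item[a)] $g\in H^2_\gamma$, $g(0)=1$, $\|g\|_2^2=2\pi^2/\Delta$, and almost everywhere on $\mathbb R$
\begin{equation}\label{Img}
 \Im g(t)=\frac\pi\Delta\,\frac{W(t)}t\,\mathbf 1_E(t).
\end{equation}
\item[b)] $W$ and $g$ have no zeros in $\Omega$ and are positive on $(-1,1)$. The functions $e^{-i\gamma z}g(z)$ and $e^{i\gamma z}W(z)/(z+i)$ are outer in $\mathbb C_+$.
\item[c)] On $Q:=\{|\Re z|\le1,\ 0\le\Im z\le1\}\setminus\{\pm1\}$ we have, with constants depending on $\gamma$,
\[ |W(z)|\asymp1,\qquad |g(z)|\asymp L(z):=\log\frac9{|1-z^2|}>1. \]
\item[d)] The function $\Delta$ is continuous from the right at $\gamma$.
\end{itemize}
\end{lemma}

\begin{proof}
The minimizer in \eqref{Delta} satisfies
\begin{equation}\label{orth}
 \int_E\frac{W(t)}t\,h(t)\,{\rm d}t=0\qquad(h\in B^2_\gamma).
\end{equation}
Taking $h=h_\gamma$ we get $\int_EWt^{-2}\,{\rm d}t=\int_EW^2t^{-2}\,{\rm d}t=\Delta$, so $g(0)=1$. By \eqref{orth}, the Fourier transform of the real $L^2$ function $\mathbf 1_EW/t$ vanishes on $(-\gamma,\gamma)$. Its Cauchy integral therefore lies in $H^2_\gamma$, and \eqref{Img} is the Sokhotski--Plemelj formula. Since $\|g\|_2^2=2\|\Im g\|_2^2$, part a) is proved.

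For fixed $z\in\Omega$ the function $t\mapsto(W(t)-W(z))/(t-z)$ belongs to $B^2_\gamma$. Inserting it in \eqref{orth} we find
\[ U(z):=W(z)g(z)=\frac1\Delta\int_E\frac{W(t)^2}{t(t-z)}\,{\rm d}t. \]
Thus $U>0$ on $(-1,1)$, and
\[ \Im\big(zU(z)\big)=\frac{\Im z}\Delta\int_E\frac{W(t)^2}{|t-z|^2}\,{\rm d}t. \]
So $U$ has no zeros in $\Omega$. As $W(0)=g(0)=1$, the first sentence of b) follows. The functions $zU$, $z$ and $z+i$ have positive imaginary parts in $\mathbb C_+$, hence they are outer, and so is $U/(z+i)$. The latter is the product of the two $H^2$ functions named in b). Their inner factors must therefore be constant.

If $W(1)=0$, then also $W(-1)=0$, and $h(t)=tW(t)/(t^2-1)$ is admissible in \eqref{orth}. This gives $\int_EW^2/(t^2-1)\,{\rm d}t=0$, which is impossible. Thus $W$ has no zeros on $\overline Q$. Since $W(t)/t$ is analytic near $1$,
\[ g(z)=\frac{W(1)}\Delta\log\frac1{1-z}+O(1)\qquad(z\to1,\ z\in Q). \]
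The point $-1$ is symmetric, and elsewhere on $Q$ the function $g$ is continuous and nonzero. This proves c).

Finally, $\Delta$ is nonincreasing. If $\gamma_k\downarrow\gamma$, the functions $h_{\gamma_k}$ are bounded in $L^2(E)$, hence in $B^2_{\gamma_1}$. A weak limit point belongs to $\bigcap_kB^2_{\gamma_k}=B^2_\gamma$, so $\Delta(\gamma)\le\lim\Delta(\gamma_k)$.
\end{proof}

The domain $\Omega$ is simply connected, so every real power $g^s$ has an analytic branch there with $g^s(0)=1$. For $1\le q<\infty$ and $c\ge0$ we define the window
\begin{equation}\label{wqc}
 w_{q,c}:=W_\gamma\,g_\gamma^{\,1-2/q},\qquad\gamma:=qc/2.
\end{equation}
It is analytic in $\Omega$, even, positive on $(-1,1)$ and equal to $1$ at the origin. By \eqref{zero}, $w_{q,0}$ is the function $w_q$ of \eqref{wq}. Lemma \ref{prop}\,c) gives
\begin{equation}\label{wsize}
 |w_{q,c}(z)|\le A\,L(z)^{1-2/q}\qquad(z\in Q).
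\end{equation}

\begin{theorem}\label{hardy}
Let $1\le q<\infty$, $c\ge0$, $\gamma=qc/2$ and $w=w_{q,c}$. For $-1<\beta<0<\alpha<1$ let $\mathcal P$ be the polygonal path with successive vertices $1,\ \alpha,\ \alpha+i,\ \beta+i,\ \beta,\ -1$. If $G\in H^q_c$ extends continuously to $(-1,1)$, then
\begin{equation}\label{hardy1}
 \Big|\frac1\pi\int_{\mathcal P}G(z)w(z)\frac{{\rm d}z}z\Big|\le\Big(\frac{\Delta(\gamma)}{2\pi^2}\Big)^{1/q}\|G\|_q.
\end{equation}
The function $G=g_\gamma^{2/q}$ belongs to $H^q_c$ and gives equality.
\end{theorem}

\begin{proof}
We first move the path to $E$. By Lemma \ref{prop}\,b) the function
\[ \frac{e^{icz}w(z)}{z+i}=\frac{e^{i\gamma z}W(z)}{z+i}\,\big(e^{-i\gamma z}g(z)\big)^{1-2/q} \]
is outer. Its boundary values lie in $L^p$. On $(-1,1)$ this follows from \eqref{wsize}. On $E$, \eqref{Img} gives $|W(t)/t|\le\Delta|g(t)|/\pi$, so $|w(t)/t|\le\Delta|g(t)|^{2/p}/\pi$, where $2/p=0$ if $q=1$. Hence the function belongs to $H^p$, and $V:=Gw/(z+i)\in H^1$.

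Apply Cauchy's theorem to
\[ V(z+i\varepsilon)\,\frac{z+i}z\,(1-i\varepsilon z)^{-2}\qquad(\varepsilon>0) \]
in $\mathbb C_+$ with the rectangle $[\beta,\alpha]\times[0,1]$ removed. As $\varepsilon\to0$, we have $V(\cdot+i\varepsilon)\to V$ in $L^1(\mathbb R)$ and uniformly on the three nonreal sides of the rectangle. Therefore
\[ \int_{\mathcal P}Gw\,\frac{{\rm d}z}z=\int_EGw\,\frac{{\rm d}t}t. \]

Next, $Gg^{2/p}\in H^1$ has integral zero over $\mathbb R$. Since $\bar g=g-2i\Im g$ and $2/p=2-2/q$, formula \eqref{Img} yields
\[ \int_{\mathbb R}G\,g^{1-2/q}\,\bar g\,{\rm d}t=-\frac{2\pi i}\Delta\int_EGw\,\frac{{\rm d}t}t. \]
By H\"older's inequality the left side has modulus at most
\[ \|G\|_q\|g\|_2^{2/p}=\|G\|_q\,(2\pi^2/\Delta)^{1/p}. \]
This is \eqref{hardy1}. Finally, $e^{-icz}g^{2/q}=(e^{-i\gamma z}g)^{2/q}\in H^q$, and for $G=g^{2/q}$ both sides of H\"older's inequality equal $\|g\|_2^2$.
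\end{proof}

\begin{remark}
Two classical devices were used here. The formula for $Wg$ imitates the one for the product of an orthogonal polynomial and its function of the second kind. Raising an $L^2$ extremal to the power $2/q$ is the usual way of solving Szeg\H{o}'s problem in $L^q$. Inside $B^q_\pi$ the zeros of the signals obstruct such powers; compare \cite[\S2]{BCOS}. Lemma \ref{prop} shows that the extremal envelope has no zeros in $\Omega$.
\end{remark}

\section{\bf Minimal errors when no decay rate is prescribed}

We recall Smolyak's lemma, see \cite{MR}:
\begin{equation}\label{smol}
\begin{aligned}
 e_{q,N}(x;\sigma)&=\sup\{|f(x)|:f\in B^q_\sigma,\ \|f\|_q\le1,\ f=0\text{ on }\mathfrak J_x\}\\
 &=\min_{(b_n)}\ \sup_{f\in B^q_\sigma,\ \|f\|_q\le1}\Big|f(x)-\sum_{n\in\mathfrak J_x}b_nf(n)\Big|.
\end{aligned}
\end{equation}
Indeed, no method distinguishes $f$ from $-f$ when $f=0$ on $\mathfrak J_x$, and the Hahn--Banach theorem supplies the weights $b_n$. The same argument works in several variables.

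In the proofs it is convenient to move the origin to $[x]+1/2$, where $[x]$ is the integer part. Then $x$ becomes a point $\xi\in[-1/2,1/2)$ with $\cos\pi\xi=|\sin\pi x|$, and the nodes become half--integers $a$ with $|a|\le N+1/2$. For $x\notin\mathbb Z$ they are exactly the half--integers with $|a|<N$. Put
\[ K_{q,c}:=\Big(\frac{\Delta(qc/2)}{2\pi^2m_q}\Big)^{1/q},\qquad\text{so that}\qquad K_{q,0}=(\pi^2m_q)^{-1/q}. \]

\begin{theorem}\label{upper}
Let $1\le q<\infty$, $c\ge0$ and $w=w_{q,c}$. For all $N>c$, $f\in B^q_{\pi-c/N}$ and $x\in\mathbb R$ the sum \eqref{Yw} satisfies
\begin{equation}\label{ub}
 |f(x)-Y^w_N(f;x)|\le|\sin\pi x|\Big(\frac{K_{q,c}}{N^{1/q}}+A\,\frac{\log^{1-2/q}(N+1)}N\Big)\|f\|_q.
\end{equation}
\end{theorem}

\begin{proof}
For integer $x$ the error is zero, so let $x\notin\mathbb Z$. The weights in \eqref{Yw} are real. Multiplying $f$ by a unimodular constant and taking its real part on $\mathbb R$, we may therefore assume that $f$ is real. We also assume $\|f\|_q=1$.

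Move the origin, and put $M:=N+1$ and $\zeta:=(z-\xi)/M$. The function $z\mapsto w(\zeta)$ is analytic on the rectangle $|\Re z|\le N$, $|\Im z|\le M$. Let $C$ be the upper half of its boundary, run from $N$ to $-N$. The residue theorem and the symmetry in the real axis give
\begin{equation}\label{res}
\begin{aligned}
 f(\xi)-\sum_{|a|<N}f(a)&\sinc(\xi-a)\,w\Big(\frac{\xi-a}M\Big)\\
 &=\frac{\cos\pi\xi}\pi\,\Im\int_C\frac{f(z)}{\cos\pi z}\,\frac{w(\zeta)}{z-\xi}\,{\rm d}z.
\end{aligned}
\end{equation}
We make two changes in this integral and show that each costs at most $A\delta_N$, where $\delta_N:=N^{-1}\log^{1-2/q}M$. On all the paths involved, $\zeta\in\overline Q$ and $|z-\xi|\ge N/2$.

First we replace $f/\cos\pi z$ by the function $F$ of Theorem \ref{env}, using \eqref{env2} and \eqref{wsize}. The top side of $C$ contributes at most $AM^{-1-1/q}$. On the vertical sides $z=\pm N+iy$ we have $|1-\zeta^2|\asymp(1+y)/M$. Thus $L(\zeta)\asymp\log M$ for $y\le\sqrt M$, and $1<L(\zeta)\le A\log M$ for $\sqrt M<y\le M$. These sides contribute at most
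\[ \frac AN\Big(\log^{1-2/q}M\int_0^\infty\frac{{\rm d}y}{(1+y)^{1+1/q}}
 +\log M\int_{\sqrt M}^\infty\frac{{\rm d}y}{y^{1+1/q}}\Big)\le A\delta_N. \]

Second, we prolong $C$ along the real axis so that it starts at $\xi+M$ and ends at $\xi-M$. The two added segments have lengths at most $3/2$. At distance $s$ from the new endpoints, $L(\zeta)\asymp\log M+\log^+(1/s)$. Since $\|F\|_\infty\le A$, these segments also contribute at most $A\delta_N$.

In the variable $\zeta$ the integral has now become $\int_{\mathcal P}G(\zeta)w(\zeta)\,{\rm d}\zeta/\zeta$, with $\mathcal P$ as in Theorem \ref{hardy} and $G(\zeta):=F(\xi+M\zeta)$. By Theorem \ref{env},
\[ G\in H^q_{cM/N}\subset H^q_c,\qquad\|G\|_q\le(m_qM)^{-1/q}. \]
So \eqref{hardy1} bounds the modulus of this integral by $\pi K_{q,c}M^{-1/q}$, and \eqref{res} gives \eqref{ub}.
\end{proof}

The second term in \eqref{ub} is $o(N^{-1/q})$ for every $1\le q<\infty$. No method can reduce the first one.

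\begin{theorem}\label{exact}
Let $1\le q<\infty$ and $c\ge0$. Then, uniformly in $x\in\mathbb R$,
\[ \lim_{N\to\infty}N^{1/q}\,e_{q,N}(x;\pi-c/N)=K_{q,c}\,|\sin\pi x|. \]
In particular, \eqref{main} holds.
\end{theorem}

\begin{proof}
Write $e_N$ for the minimal error. By Theorem \ref{upper} only the lower estimate is needed, and we may take $x\notin\mathbb Z$. Move the origin and let $b_a$, $|a|<N$, be optimal weights in \eqref{smol}.

We claim that $|b_a|\le A$ for large $N$. Let $\psi(t):=(\sin t/t)^2$. For real $\theta$ with $|\theta|\le\pi-(c+2)/N$ the signal $e^{i\theta t}\psi(t/N)$ lies in $B^q_{\pi-c/N}$ and has norm $N^{1/q}\|\psi\|_q$. Since $e_N\le AN^{-1/q}$, the trigonometric polynomial
\[ P(\theta):=\sum_{|a|<N}b_a\psi(a/N)e^{i(a+1/2)\theta}, \]
of degree at most $N$, satisfies $|P(\theta)|\le A$ for these $\theta$. We now use the Remez inequality \cite{Er}: if a real trigonometric polynomial of degree at most $N$ is bounded by $1$ on a period outside a set of measure $s\le\pi/2$, then it is bounded by $e^{C_0Ns}$ everywhere, with an absolute constant $C_0$. Applied to $\Re P$ and $\Im P$ with $s=2(c+2)/N$, it gives $\|P\|_\infty\le A$. The coefficients of $P$ obey the same bound, and $\psi>1/2$ on $[-1,1]$. This proves the claim.

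Fix $\lambda>1$, put $\gamma=qc/2$, and apply Lemma \ref{test} to
\begin{equation}\label{Glambda}
 G(z):=g_{\lambda\gamma}(z/\lambda)^{2/q}\in H^q_c,\qquad
 \|G\|_q^q=\frac{2\pi^2\lambda}{\Delta(\lambda\gamma)}.
\end{equation}
By parts b), c) and the claim, uniformly in $\xi$,
\[ e_N\|f_N\|_q\ge\Big|f_N(\xi)-\sum_{|a|<N}b_af_N(a)\Big|=\cos\pi\xi+o(1). \]
Part a) now gives
\[ N^{1/q}e_N\ge\Big(\frac{\Delta(\lambda\gamma)}{2\pi^2m_q\lambda}\Big)^{1/q}\cos\pi\xi-o(1). \]
It remains to let $\lambda\downarrow1$ and to use Lemma \ref{prop}\,d).
\end{proof}

\begin{remark}
For $q=1$, $c=0$ the window is $t/\artanh t$, and the main term of the error is $|\sin\pi x|/(2\pi N)$. The table compares $K_{q,0}$ with the bound $C(N,1,q)$ for the error of $Y_N$ obtained in \cite[Theorem 5]{OP}.
\begin{center}
\begin{tabular}{|c|c|c|c|c|}
\hline
$q$&$3/2$&$2$&$3$&$4$\\ \hline
$K_{q,0}$&0.32&0.45&0.62&0.72\\
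$\lim N^{1/q}C(N,1,q)$&0.95&1.35&2.49&3.94\\ \hline
\end{tabular}
\end{center}
The last row is only an upper estimate, so the difference is not due to the window alone.
\end{remark}

\begin{remark}
For $q=2$, Theorem \ref{exact} replaces the two--sided estimate \eqref{HZ} by an exact limit in the range $\sigma=\pi-c/N$. Comparison of the two statements shows that $\Delta(\gamma)\asymp e^{-2\gamma}$ with absolute constants. Hence $K_{q,c}\asymp e^{-c}K_{q,0}$ for all $1\le q<\infty$ and $c\ge0$.
\end{remark}

From now on $\sigma=\pi$. We show next that the weights in \eqref{Yw} are essentially forced.

\begin{theorem}\label{unique}
Let $1<q<\infty$ and fix $x\notin\mathbb Z$. Let $\mathcal E_N$ be the worst--case error of a linear method $\sum_{n\in\mathfrak J_x}b_{n,N}f(n)$ on the unit ball of $B^q_\pi$. Along any sequence $N\to\infty$, we have $\mathcal E_N/e_{q,N}(x;\pi)\to1$ if and only if
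\begin{equation}\label{crit}
 \sum_{n\in\mathfrak J_x}\Big|b_{n,N}-\sinc(x-n)\,w_q\Big(\frac{x-n}{N+1}\Big)\Big|^p=o(N^{1-p}).
\end{equation}
\end{theorem}

\begin{proof}
Let $R_N$ and $R_N^*$ be the error functionals of the given method and of $Y_N^{w_q}$, and let $e_N:=e_{q,N}(x;\pi)$. By Theorems \ref{upper} and \ref{exact}, $\|R_N^*\|\sim e_N\asymp N^{-1/q}$. For $1<q<\infty$ the map $f\mapsto(f(n))_{n\in\mathbb Z}$ is an isomorphism of $B^q_\pi$ onto $\ell^q$ (Plancherel--P\'olya, see \cite[Lectures 20, 21]{Le}). So the sum in \eqref{crit} is comparable to $\|R_N-R_N^*\|^p$. As $p/q=p-1$, condition \eqref{crit} means that $\|R_N-R_N^*\|=o(e_N)$. Its sufficiency is now clear.

Conversely, let $\|R_N\|\sim e_N$. Represent $R_N$ and $R_N^*$ by functions $r_N,r_N^*\in L^p$ with the same norms. Their mean represents the error of a linear method, so $\|(r_N+r_N^*)/2\|_p\ge e_N$. The uniform convexity of $L^p$ gives $\|r_N-r_N^*\|_p=o(e_N)$.
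\end{proof}

\begin{corollary}\label{cor}
In the setting of Theorem \ref{unique} let $b_{n,N}=\omega_{n,N}\sinc(x-n)$. Then $\liminf_{N\to\infty}\mathcal E_N/e_{q,N}(x;\pi)>1$ in each of the following cases:
\begin{itemize}
\item[a)] $q\ne2$ and $\omega_{n,N}\equiv1$, that is, the method is $Y_N$;
\item[b)] $q>2$ and $\sup_{n,N}|\omega_{n,N}|<\infty$.
\end{itemize}
\end{corollary}

\begin{proof}
As $t\uparrow1$, $w_q(t)$ tends to $0$ if $q<2$ and to $\infty$ if $q>2$. So in both cases there is an interval $I\subset(0,1)$ such that $|\omega_{n,N}-w_q(t)|\ge1/2$ whenever $t=(x-n)/(N+1)\in I$. The number of such $n\in\mathfrak J_x$ is of order $N$, and $|\sinc(x-n)|\ge|\sin\pi x|/(\pi N)$ for each of them. Thus \eqref{crit} fails along every subsequence.
\end{proof}

We turn to the setting of \cite[Theorem 5]{OP}. Let $B^q_{\boldsymbol\pi,d}$ consist of the entire functions in $L^q(\mathbb R^d)$ of type at most $\pi$ in each variable. For $\mathbf N\in\mathbb N^d$ put $\widetilde N:=\min_jN_j$ and
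\[ \mathfrak J_{\mathbf x}:=\{\mathbf n\in\mathbb Z^d:|x_j-n_j|\le N_j,\ j=1,\dots,d\}. \]
Define $e_{q,\mathbf N}(\mathbf x)$ as in \eqref{def}. Let $\mathcal C_q$ be the least constant in the inequality $|f(0)|^q\le\mathcal C_q\|f\|_q^q$ on $B^q_\pi$; it is studied in \cite{BCOS}.

\begin{theorem}\label{multi}
Let $1<q<\infty$ and $d\ge2$ be fixed. As $\widetilde N\to\infty$, uniformly in $\mathbf x\in\mathbb R^d$,
\[ e_{q,\mathbf N}(\mathbf x)=\Big(\frac{\mathcal C_q^{\,d-1}}{\pi^2m_q}\Big)^{1/q}
 \Big(\sum_{j=1}^d\frac{|\sin\pi x_j|^p}{N_j^{p-1}}\Big)^{1/p}+o(\widetilde N^{-1/q}). \]
The same formula holds for the worst--case error of the sum
\begin{equation}\label{prod}
 \sum_{\mathbf n\in\mathfrak J_{\mathbf x}}f(\mathbf n)\prod_{j=1}^d\sinc(x_j-n_j)\,w_q\Big(\frac{x_j-n_j}{N_j+1}\Big).
\end{equation}
\end{theorem}

\begin{proof}
Move the origin in each variable. Put
\[ \kappa:=\mathcal C_q^{1/q},\qquad\varepsilon_j:=K_{q,0}N_j^{-1/q}\cos\pi\xi_j,\qquad
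 \varepsilon:=\Big(\sum_j\varepsilon_j^p\Big)^{1/p}. \]
The asserted main term is $\kappa^{d-1}\varepsilon$. For $\lambda>1$ let $f_N$ be the signals generated by \eqref{Glambda} with $c=0$, so that $\|f_N\|_q^q\sim\lambda\pi^2m_qN$. For $T>1$ consider the disjoint sets
\[ S_j:=\{\mathbf t\in\mathbb R^d:|t_j|>T,\ |t_l|\le T\text{ for }l\ne j\}. \]
All the limits below are uniform in $\boldsymbol\xi$.

\emph{Upper estimate.} Choose $k\in L^p(\mathbb R)$, $\|k\|_p=\kappa$, which represents $f\mapsto f(0)$ on $B^q_\pi$, and put $k_j:=k(\cdot-\xi_j)$. Let $r_j\in L^p(\mathbb R)$ represent, with the same norm, the error functional of $Y^{w_q}_{N_j}$ at $\xi_j$. Theorem \ref{upper} gives $\|r_j\|_p\le\varepsilon_j+o(N_j^{-1/q})$.

By Lemma \ref{test} and \eqref{wsize}, $\int r_jf_{N_j}=\cos\pi\xi_j+o(1)$. The interval $[-T,T]$ contributes $o(1)$ to this integral, since the $f_{N_j}$ are uniformly bounded there. By H\"older's inequality,
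\[ \|r_j\|_{L^p(|t|>T)}\ge\lambda^{-1/q}\varepsilon_j-o(N_j^{-1/q}). \]
As $\lambda>1$ is arbitrary and $p<\infty$, it follows that for each fixed $T$
\begin{equation}\label{escape}
 \|r_j\|_{L^p(-T,T)}=o(N_j^{-1/q}).
\end{equation}

Fixing some variables of $f\in B^q_{\boldsymbol\pi,d}$ gives a function of the same class in the remaining ones \cite[\S3.4.2]{Ni}. By Fubini's theorem, the error of \eqref{prod} is therefore represented by the kernel $\prod_jk_j(t_j)-\prod_j(k_j-r_j)(t_j)$. Up to $O(\widetilde N^{-2/q})$ in $L^p(\mathbb R^d)$ this kernel equals $\sum_jD_j$, where $D_j:=r_j(t_j)\prod_{l\ne j}k_l(t_l)$. Since the $S_j$ are disjoint,
\begin{equation}\label{disj}
 \Big\|\sum_jD_j\Big\|_p\le\Big(\sum_j\|D_j\|_p^p\Big)^{1/p}+\sum_j\|D_j\|_{L^p(\mathbb R^d\setminus S_j)}.
\end{equation}
The first term is at most $\kappa^{d-1}\varepsilon+o(\widetilde N^{-1/q})$. The $j$--th summand of the second is at most
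\[ \kappa^{d-1}\|r_j\|_{L^p(-T,T)}+(d-1)\kappa^{d-2}\|r_j\|_p\|k\|_{L^p(|t|>T-1)}. \]
Multiply by $\widetilde N^{1/q}$, let $\widetilde N\to\infty$ using \eqref{escape}, and then let $T\to\infty$. This proves the upper estimate.

\emph{Lower estimate.} Let $u_j$ be the function
\[ f_{N_j}-\sum_{a\in\mathbb Z+1/2,\ |a|\le N_j+1}f_{N_j}(a)\sinc(\cdot-a), \]
normalized by $\|u_j\|_q=1$. It vanishes at all nodes of the $j$--th variable. By Lemma \ref{test}\,c) the subtracted sum tends to zero in $L^q$ and uniformly. Hence
\[ u_j(\xi_j)=\lambda^{-1/q}\varepsilon_j+o(N_j^{-1/q}),\qquad\|u_j\|_{L^q(-T,T)}\to0. \]
By reflexivity there is $\varphi\in B^q_\pi$ with $\|\varphi\|_q=1$ and $\varphi(0)=\kappa$. Choose $\tau_j\ge0$ with $\sum\tau_j^q=1$ and $\sum\tau_j\varepsilon_j=\varepsilon$, and set
\[ f(\mathbf t):=\sum_j\tau_j\,u_j(t_j)\prod_{l\ne j}\varphi(t_l-\xi_l). \]
This function vanishes at all the sampling points, and
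\[ f(\boldsymbol\xi)=\lambda^{-1/q}\kappa^{d-1}\varepsilon+o(\widetilde N^{-1/q}). \]
The $L^q$ form of \eqref{disj}, with the same passage to the limit, gives $\|f\|_q\le1+o(1)$. We apply \eqref{smol} and let $\lambda\downarrow1$.
\end{proof}

\section{\bf Final remarks}

\noindent{\sf A.} The bounds of \cite{OP} come from H\"older's inequality for the omitted samples and from the function $\mathfrak h_{p,N}(x)=\sum_{n\notin\mathfrak J_x}|\sinc(x-n)|^p$. Suppose that $1<q<\infty$ and that signals are measured by the $\ell^q$ norm of their samples. Then the omitted samples are arbitrary, $Y_N$ is exactly optimal, and its error is $\mathfrak h_{p,N}(x)^{1/p}$. The gain in Corollary \ref{cor} thus comes entirely from the difference between the two equivalent norms, and an estimate that passes through the sample norm cannot detect it.

\medskip
\noindent{\sf B.} The growth of $w_q$ for $q>2$ costs little in stability. We have $|w_q(t)-1|\le A|t|\log\frac2{1-|t|}$ on $(-1,1)$, and the arguments of the window in \eqref{Yw} stay at distance at least $1/(N+1)$ from $\pm1$. Hence
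\[ \sum_{n\in\mathfrak J_x}|\sinc(x-n)|\,\Big|w_q\Big(\frac{x-n}{N+1}\Big)-1\Big|\le A. \]
So the Lebesgue constants of $Y_N^{w_q}$ and $Y_N$, which measure the response to bounded errors in the samples, differ by a bounded amount.

\medskip
\noindent{\sf C.} The following questions are not settled here.
\begin{enumerate}
\item Does $\sup_xe_{q,N}(x;\pi)\le(\pi^2m_qN)^{-1/q}$ hold for every $N$ when $1\le q\le2$? For $q=2$ it follows from \cite{OP2}.
\item What are the analogues of Theorems \ref{unique} and \ref{multi} for $q=1$?
\item What are the leading constant and the optimal window for $q\ne2$ when $N(\pi-\sigma)\to\infty$?
\item Which window replaces $w_q$ for irregular nodes of density one?
\end{enumerate}

\begin{thebibliography}{99}
\bibitem{Bo} R. P. Boas, \emph{Entire Functions}, Academic Press, New York, 1954.
\bibitem{BCOS} O. F. Brevig, A. Chirre, J. Ortega-Cerd\`a and K. Seip, Point evaluation in Paley--Wiener spaces, arXiv:2210.13922.
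\bibitem{CZ} L. Chen and H. Zhang, Optimal sampling windows for bandlimited signals, arXiv:2612.42139.
\bibitem{Er} T. Erd\'elyi, Remez-type inequalities on the size of generalized polynomials, \emph{J. London Math. Soc.} (2) \textbf{45} (1992), 255--264.
\bibitem{Ga} J. B. Garnett, \emph{Bounded Analytic Functions}, Academic Press, New York, 1981.
\bibitem{HT} H. D. Helms and J. B. Thomas, Truncation error of sampling-theorem expansions, \emph{Proc. IRE} \textbf{50} (1962), 179--184.
\bibitem{HZ} W. Huang and H. Zhang, Sharp rates for optimal recovery of bandlimited functions from localized oversampling, arXiv:2611.11461.
\bibitem{KPT} M. Kircheis, D. Potts and M. Tasche, On regularized Shannon sampling formulas with localized sampling, arXiv:2203.09973.
\bibitem{Kn} J. J. Knab, The sampling window, \emph{IEEE Trans. Inform. Theory} \textbf{29} (1983), 157--159.
\bibitem{Le} B. Ya. Levin, \emph{Lectures on Entire Functions}, Amer. Math. Soc., Providence, 1996.
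\bibitem{MR} C. A. Micchelli and T. J. Rivlin, A survey of optimal recovery, in \emph{Optimal Estimation in Approximation Theory}, Plenum, New York, 1977, 1--54.
\bibitem{MXZ} C. A. Micchelli, Y. Xu and H. Zhang, Optimal learning of bandlimited functions from localized sampling, \emph{J. Complexity} \textbf{25} (2009), 85--114.
\bibitem{Ni} S. M. Nikolski\u{\i}, \emph{Approximation of Functions of Several Variables and Imbedding Theorems}, Springer, Berlin, 1975.
\bibitem{OP2} A. Ya. Olenko and T. K. Pog\'any, On sharp bounds for remainders in multidimensional sampling theorem, \emph{Sampl. Theory Signal Image Process.} \textbf{6} (2007), 249--272.
\bibitem{OP} A. Ya. Olenko and T. K. Pog\'any, Universal truncation error upper bounds in sampling restoration, \emph{Georgian Math. J.} \textbf{17} (2010), 765--786; arXiv:1307.3346.
\bibitem{RS} Q. I. Rahman and G. Schmeisser, $L^p$ inequalities for entire functions of exponential type, \emph{Trans. Amer. Math. Soc.} \textbf{320} (1990), 91--103.
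\bibitem{SP} D. Slepian and H. O. Pollak, Prolate spheroidal wave functions, Fourier analysis and uncertainty. I, \emph{Bell System Tech. J.} \textbf{40} (1961), 43--63.
\bibitem{YSY} P. Ye, B. Sheng and X. Yuan, Optimal order of truncation and aliasing errors for multi-dimensional Whittaker--Shannon sampling expansion, \emph{Int. J. Wireless Mobile Comput.} \textbf{5} (2012), no.~4.
\bibitem{Zy} A. Zygmund, A remark on conjugate series, \emph{Proc. London Math. Soc.} (2) \textbf{34} (1932), 392--400.
\end{thebibliography}

\end{document}
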